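# Minimax Rates for History-Conditioned Recovery of Memory Kernels in Generalized Langevin Equations under Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the memory kernel of a generalized Langevin equation, driven by state-dependent Brownian noise and optional symmetric stable jumps, from ensembles of $M$ increments released from one reference history on $[0,T]$. Yang, Gao and Chen bounded the kernel error in terms of the singular values of a random design matrix. We determine the optimal convergence exponents over Sobolev balls of order $s\ge1$. They depend on the dynamics only through $\vartheta=T\sigma(v_0)^2/v_0^2$. Conditionally on the history, the minimax exponent is $s/(2s+2+\max\{1,\vartheta\})$. When the kernel is fixed before the history is drawn, it is $\min\{s/(2s+3),\,(s+\frac12)/(2s+3+\vartheta)\}$. Explicit estimators attain both exponents. For a particle started at rest, no algebraic rate is possible.

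**AMS subject classifications:** 45D05, 60H10, 62G20, 65R32.

**Key words:** generalized Langevin equation; memory kernel; minimax rate; random Volterra operator.

## 1. Introduction

In a generalized Langevin equation (GLE), the effect of eliminated variables appears as a convolution of the velocity with a memory kernel. Learning this kernel requires the inversion of a first-kind Volterra equation.

Yang, Gao and Chen [14] proposed to estimate the memory force from short increments that share a reference history, and then to deconvolve that history. Their main theorem is a conditional $L^2$ bound for a regularized kernel estimator. It holds for any càdlàg history, but it leaves the singular values of the design and the regularization bias unevaluated. It therefore gives neither a rate nor consistency.

Rates are known for related problems. For a smooth known convolution kernel that is nonzero at the origin, Abramovich, Pensky and Rozenholc [1] obtain the exponent $s/(2s+3)$. They exclude zeros of the Laplace transform from the right half-plane and note that such zeros amplify errors. The same exponent governs long observations of stationary affine delay equations [11]. Lang and Lu [9] bound the GLE kernel error in a weighted norm by the error in estimated correlation functions.

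Irregular convolution kernels have been studied on the circle. Johnstone and Raimondo [8] show that erratic Fourier coefficients can change minimax rates, and Willer [13] treats random kernels whose inverse Fourier coefficients have light-tailed block averages. These results do not cover a velocity path on an interval. Such a path is not differentiable, and, as we show, its Laplace transform has zeros with arbitrarily large real part.

Our contributions are the following.

- We locate these zeros to leading order and bound the distribution of the amplification they cause.
- We construct two estimators that use only grid data and need no knowledge of the noise parameters. One has a data-selected bandwidth. The other suppresses the frequencies near dangerous zeros.
- We prove matching lower bounds on the exponents. The classical exponent $s/(2s+3)$ holds conditionally exactly when $\vartheta\le1$, and jointly exactly when $\vartheta\le1+3/(2s)$.

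Section 2 fixes the model. Section 3 gives the estimators and the results. Section 4 evaluates the exponents in an example, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Model formulation

Write $(f*g)(t)=\int_0^tf(t-u)g(u)\,du$. As in [14], the velocity solves
$$
dv_t=[F(v_t)-(v*\gamma)(t)]\,dt+\sigma(v_t)\,dW_t+\kappa\,dL^{(\alpha)}_t,\qquad 0\le t\le T. \tag{2.1}
$$
Here $F$ is known, $\kappa\ge0$, and $L^{(\alpha)}$ is a symmetric $\alpha$-stable process independent of $W$, with $0<\alpha<2$. Let $\nu$ be the Lévy measure of $\kappa L^{(\alpha)}$. The initial value $v_0$ is fixed; a random initial value is handled by conditioning. Throughout we assume:

**(A)** $F,\sigma\in C^2(\mathbb R)$ are globally Lipschitz, and $0<\underline\sigma\le\sigma\le\overline\sigma<\infty$.

Let $\|\cdot\|$ be the norm of $L^2(0,T)$, and let $H^s$ consist of the restrictions of $H^s(\mathbb R)$ to $(0,T)$. For $s\ge1$ and $R>0$, put
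$$
\Sigma=\{\gamma:\|\gamma\|_{H^s}\le R\},\qquad \sigma_0=\sigma(v_0),\qquad \tau=v_0^2/\sigma_0^2,\qquad \vartheta=T/\tau .
$$
We denote by $Q$ the law of $v$ when $F=0$ and $\gamma=0$, and we write $\langle\xi\rangle=2+|\xi|$.

### 2.2. Volterra inverse problem

Let $h=T/L$ and $t_l=lh$. Put $v^h_t=v_{t_l}$ on $[t_l,t_{l+1})$, and extend $v$ and $v^h$ by $v_T$ beyond $T$. Let $\mathcal L$ be the Laplace transform and $\lceil t\rceil$ the smallest grid point not below $t$. The symbol of the Volterra operator is described by
$$
G_h(z)=z\,\mathcal Lv^h(z)=v_0+X_h(z),\qquad X_h(z)=\int_0^Te^{-z\lceil t\rceil}\,dv_t .
$$
We allow $h=0$, with $v^0=v$ and $\lceil t\rceil=t$. Each $G_h$ extends to an entire function.

For $v_0\ne0$, $h>0$ and $0<\varrho<1$, define
$$
a(\xi)=\max\Big\{1,\ \sup\{\operatorname{Re}z-|\operatorname{Im}z-\xi|:\ |G_h(z)|<\varrho|v_0|\}\Big\},\qquad A(\xi)=e^{2Ta(\xi)}. \tag{2.2}
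$$
The function $a$ is even and $1$-Lipschitz. It is bounded because $G_h\to v_0$ uniformly as $\operatorname{Re}z\to\infty$. By construction, $|G_h|\ge\varrho|v_0|$ on and to the right of the curve $z_\xi=a(\xi)+i\xi$.

## 3. Proposed method

### 3.1. Observation data and local moments

The data are the values $v_{t_l}$ and, for $1\le l<L$, the increments $\Delta v_{l,m}$, $1\le m\le M$. Each increment is obtained by continuing (2.1) for time $h$ from the history $v|_{[0,t_l]}$, with fresh independent noise. Let $P^v_\gamma$ be the law of the increments given $v$, and let $P_\gamma$ be the joint law of the history and the increments. We assume
$$
Mh^2\le1,\qquad\text{and write }\Lambda=\log M.
$$

Fix an odd $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$. A smooth version of the truncated first moment of [14] gives the responses
$$
y_l=F(v_{t_l})-\frac1{Mh}\sum_{m=1}^M\chi(\Delta v_{l,m}),\qquad y_0=0 .
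$$
Put $y(t)=y_l$ on $[t_l,t_{l+1})$.

### 3.2. Regularized memory kernel reconstruction

Let $v_0\neq0$. A *filter* is a real function $k$ on $[0,\infty)$ whose Laplace transform is analytic and rapidly decreasing in $\operatorname{Re}z\ge0$. Define
$$
\mathcal Lw[k](z)=z\,\mathcal Lk(z)/G_h(z),\qquad \mathcal S[k]=w[k]*y .
$$
Then $v^h*w[k]=k$, so $\mathcal S[k]$ estimates $k*\gamma$. This is the linear functional strategy, used with Laplace transforms in [2]. The function $w=w[k]$ is computed by forward substitution in
$$
v_0w(t)+\sum_{0<t_j\le t}(v_{t_j}-v_{t_{j-1}})\,w(t-t_j)=k'(t).
$$

Fix an integer $p\ge s$. Let $K$ be a polynomial multiple of $e^{-1/(u(1-u))}\mathbf 1_{(0,1)}(u)$ with $\int K=1$ and $\int u^jK=0$ for $1\le j<p$. Put $K_N(t)=NK(Nt)$ and $\check K_N(t)=NK(1-Nt)$. The Gevrey bound $\|K^{(j)}\|_\infty\le C^{j+1}(j!)^2$ and the moment conditions give
$$
|\mathcal LK_N(z)|+|\mathcal L\check K_N(z)|\le Ce^{-c\sqrt{|z|/N}}\quad(\operatorname{Re}z\ge0),\qquad |\mathcal LK_N(i\xi)-1|\le C|\xi/N|^s . \tag{3.1}
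$$

**Low-pass estimator.** For powers of two $N\in[2/T,M^{1/3}]$, set
$$
\overline\gamma_N(t)=\begin{cases}\mathcal S[\check K_N](t+1/N),&t\le T/2,\\ \mathcal S[K_N](t),&t>T/2,\end{cases}
\qquad \mathfrak s_N=\frac{\Lambda}{\sqrt M}\big(\|w[K_N]\|+\|w[\check K_N]\|\big).
$$
Following Goldenshluger and Lepski [7], let $\widehat N$ minimize
$$
\mathcal C_N=\mathfrak s_N+\max_{N'\ge N}\big(\|\overline\gamma_N-\overline\gamma_{N'}\|-\mathfrak s_{N'}\big)_+ .
$$
This choice requires only the upper bound $p$ on $s$.

**Notch estimator.** Let $N_*$ be the largest power of two with $N_*^{2s+3}\le M$, and take $\varrho=1/\Lambda$ in (2.2). Put $\Psi_1=K_1$ and $\Psi_N=K_N-K_{N/2}$ for $N\ge2$. For $N=1,2,4,\dots,N_*$, define
$$
\ell_N=MN^{-2s-3},\qquad B_N=\{j\in\mathbb Z:\ |j|\le N\Lambda^3,\ A(j)>\ell_N\},
$$
$$
H_N(z)=\exp\Big(-\sum_{j\in B_N}\frac{3Ta(j)^2}{z+1-ij}\Big),\qquad \mathcal Lk_N=H_N\,\mathcal L\Psi_N,\qquad k_*=\sum_Nk_N .
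$$
Since $|H_N|\le1$ in the right half-plane and $B_N=-B_N$, each $k_N$ is a filter.

Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and write $\zeta_\omega(t)=\zeta(t/\omega)$. The estimator is
$$
\widehat\gamma=\mathcal S[k_*]+g-k_**g,\qquad g=(1-\zeta_{1/\Lambda})\,\overline\gamma_{N_*}. \tag{3.2}
$$
The terms containing $g$ correct the boundary effect at $t=0$. This estimator uses $s$, but not $R,\sigma,\alpha$ or $\kappa$.

### 3.3. Ill-posedness and error analysis

Constants $c,C$ may depend on the model and on fixed auxiliary parameters. They do not depend on $M$, $h$, $N$ or $\gamma\in\Sigma$.

**Proposition 3.1 (Local moment errors).** *If $\|v\|_\infty\le n$ and $\gamma\in\Sigma$, then*
$$
|\mathbb E^v_\gamma y_l-(v*\gamma)(t_l)|\le C_nh,\qquad \operatorname{Var}^v_\gamma(y_l)\le C_n/(Mh).
$$

*Proof.* See Appendix A. ∎

**Proposition 3.2 (Zeros of the symbol).**

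*(i) Let $v_0\ne0$, $\theta>\vartheta$ and $\delta>0$. There are $\varrho_0,C>0$ and events $\Omega_h$ with $Q(\Omega_h)\ge1-\delta$ such that, for all $h>0$ and $\varrho\le\varrho_0$,*
$$
Q(A(\xi)>u,\ \Omega_h)\le Cu^{-1/\theta}\,\mathbf 1\{u\le C\langle\xi\rangle^\theta\},\qquad u>0,\quad |\xi|\le 1/(3h). \tag{3.3}
$$
*On $\Omega_h$, moreover, $\|v\|_\infty\le C$ and $A(\xi)\le\langle\xi\rangle^C$ for all real $\xi$.*

*(ii) Let $v_0\ne0$ and $0<\theta<\vartheta$. With $Q$-probability tending to one as $N\to\infty$, $G_0$ has a zero with $N/2\le|z|\le3N$ and $e^{2T\operatorname{Re}z}\ge N^\theta$.*

*(iii) Let $v_0=0$ and $\eta>0$. With $Q$-probability tending to one as $x\to\infty$, $G_0$ has a zero in $[x,x^{1+\eta}]$.*

*Proof.* See Appendix A. ∎

A limit holds *for typical histories* if it is uniform over $v\in\mathcal T_M$, for some sets with $\inf_{\gamma\in\Sigma}P_\gamma(v\in\mathcal T_M)\to1$. Infima below range over all estimators, including those that know $\sigma,\alpha,\kappa$ and the whole reference path. Put
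$$
\rho_{\rm c}=\frac{s}{2s+2+\max\{1,\vartheta\}},\qquad
\rho_*=\min\Big\{\frac{s}{2s+3},\ \frac{s+1/2}{2s+3+\vartheta}\Big\}.
$$

**Theorem 3.3 (Minimax kernel recovery).** *Assume (A), fix $\eta>0$, and let $M\to\infty$ with $Mh^2\le1$. In (a)–(c), let $v_0\ne0$.*

*(a) For typical histories,*
$$
\sup_{\gamma\in\Sigma}P^v_\gamma\big(\|\overline\gamma_{\widehat N}-\gamma\|>M^{-\rho_{\rm c}+\eta}\big)\to0,\qquad
\inf_{\widetilde\gamma}\sup_{\gamma\in\Sigma}P^v_\gamma\big(\|\widetilde\gamma-\gamma\|>M^{-\rho_{\rm c}-\eta}\big)\to1 .
$$

*(b) Under the joint law,*
$$
\sup_{\gamma\in\Sigma}P_\gamma\big(\|\widehat\gamma-\gamma\|>M^{-\rho_*+\eta}\big)\to0,\qquad
\inf_{\widetilde\gamma}\sup_{\gamma\in\Sigma}P_\gamma\big(\|\widetilde\gamma-\gamma\|>M^{-\rho_*-\eta}\big)\to1 .
$$

*(c) If $\vartheta<1$, then for each $\delta>0$ there are $c,C>0$ such that, for large $M$,*
$$
\sup_{\gamma\in\Sigma}P_\gamma\big(\|\overline\gamma_{N_*}-\gamma\|>CM^{-\frac s{2s+3}}\big)\le\delta,\qquad
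\inf_{\widetilde\gamma}\sup_{\gamma\in\Sigma}P_\gamma\big(\|\widetilde\gamma-\gamma\|>cM^{-\frac s{2s+3}}\big)\ge1-\delta .
$$
*The same holds for $P_\gamma^v$, with $v$ in a set of probability at least $1-\delta$.*

*(d) If $v_0=0$, the lower bounds in (a) and (b) hold with thresholds $(\log M)^{-s-\eta}$ and $(\log M)^{-s-1/2-\eta}$, respectively.*

*Proof.* See Appendix A. ∎

Part (a) is the conditional setting of [14]. There the worst kernel can be aligned with the worst zero of the given history. In (b) the kernel is fixed before the zeros are drawn, and the exponent is strictly larger whenever $\vartheta>1$. The lower bounds apply in particular to the estimator of [14], for every basis and regularization parameter.

## 4. A representative example

The Brownian model in [14] has $F=0$, $\sigma=1/2$ and $T=30$, so $\vartheta=7.5/v_0^2$. For $s=2$, Theorem 3.3 gives the following exponents.

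| $\lvert v_0\rvert$ | $\vartheta$ | $\rho_{\rm c}$ | $\rho_*$ |
|---|---|---|---|
| 3 | 0.833 | 0.286 | 0.286 |
| 2.5 | 1.2 | 0.278 | 0.286 |
| 1 | 7.5 | 0.148 | 0.172 |
| 0.5 | 30 | 0.056 | 0.068 |

With $v_0\sim\mathcal N(0,1)$, as in [14], the joint exponent equals the classical value $2/7$ with probability about $0.04$. These values are asymptotic and do not predict the error at a particular $M$.

## 5. Conclusions

We have determined the conditional and joint minimax exponents for history-conditioned kernel recovery. The force and the stable jumps do not affect them. Starting the reference trajectory with $|v_0|>\sigma(v_0)\sqrt T$ guarantees the exact order $M^{-s/(2s+3)}$.

For $\vartheta\ge1$ we have not identified the subpolynomial factors, and for $v_0=0$ we prove only lower bounds. Degenerate amplitudes, superlinear forces and imperfectly matched histories lie outside our assumptions.

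## Appendix A. Proofs

### Removal of the drift

Gronwall's inequality gives
$$
\|v\|_\infty\le C\Big(1+\sup_{t\le T}\Big|\int_0^t\sigma(v_u)\,dW_u+\kappa L^{(\alpha)}_t\Big|\Big).
$$
Hence $\epsilon_n=\sup_{\gamma\in\Sigma}P_\gamma(\|v\|_\infty>n)\to0$. Until $|v|$ exceeds $n$, the drift divided by $\sigma$ is bounded uniformly over $\Sigma$. The stopped Girsanov density therefore has bounded second moment under $Q$. By Cauchy–Schwarz, every measurable $\phi$ with values in $[0,1]$ satisfies
$$
\mathbb E_\gamma\phi(v)\le\epsilon_n+C_n\,(\mathbb E_Q\phi(v))^{1/2},\qquad\gamma\in\Sigma. \tag{A.1}
$$

We apply (A.1) to exceptional sets of histories and to conditional failure probabilities. By Jensen's inequality it also applies to success probabilities averaged over a prior on $\Sigma$. It thus suffices to show that these quantities are small when $v$ has law $Q$ and the increments have law $P^v_\gamma$.

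### Proof of Proposition 3.1

Let $\widetilde v$ be a continuation from $t_l$. Put $\Delta_u=\widetilde v_{t_l+u}-v_{t_l}$ and $\mathcal M=\widetilde v*\gamma$. Since $\mathcal M'=\gamma(0)\widetilde v+\gamma'*\widetilde v$,
$$
|\mathcal M(t)|+|\mathcal M'(t)|\le C\sup_{u\le t}|\widetilde v_u|. \tag{A.2}
$$
Condition on the jumps of modulus greater than one during the step. There is one such jump with probability $O(h)$, and more than one with probability $O(h^2)$.

Suppose there is at most one, of size $x$, with $x=0$ if there is none. Doob's and Gronwall's inequalities give $\mathbb E\sup_{u\le h}\Delta_u^2\le C(h+x^2)$. The equation then yields
$$
|\mathbb E(\Delta_h-x)|\le Ch(1+|x|),\qquad \mathbb E(\Delta_h-x)^2\le Ch(1+x^2).
$$
Thus $\mathbb E\chi(\Delta_h)=\chi(x)+O(h)$ uniformly in $x$, by Taylor's formula for $|x|\le2$ and Chebyshev's inequality for $|x|>2$. Since $\chi$ is odd and $\nu$ is symmetric, the one-jump event contributes $O(h^2)$ to the unconditional mean.

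Given no large jump, Itô's formula and (A.2) give $\mathbb E\chi(\Delta_h)=\int_0^h\mathbb E\,\Gamma(\Delta_u)\,du+O(h^2)$, where
$$
\Gamma(r)=\chi'(r)[F(v_{t_l}+r)-\mathcal M(t_l)]+\tfrac12\sigma^2(v_{t_l}+r)\chi''(r)+\int_{|x|\le1}[\chi(r+x)-\chi(r)-x\chi'(r)]\,\nu(dx).
$$
This function has two bounded derivatives, and $\Gamma(0)=F(v_{t_l})-\mathcal M(t_l)$. Also $|\mathbb E\Delta_u|+\mathbb E\Delta_u^2\le Ch$. Hence $\mathbb E\Gamma(\Delta_u)=\Gamma(0)+O(h)$, which proves the bias bound.

The same decomposition gives $\mathbb E\chi(\Delta_h)^2\le Ch$ unconditionally, and the variance bound follows. ∎

### Exponential bounds for the symbol

Let $Z=\int\beta\,dW+\kappa L^{(\alpha)}$ with $\beta$ bounded and predictable, and let $f$ be bounded, real and deterministic. By Itô's formula and the symmetry of $\nu$, the process $\exp(\int f\,dZ-\frac12\int f^2\,d[Z])$ has relative drift
$$
\int\big(\cosh(f_tx)\,e^{-f_t^2x^2/2}-1\big)\,\nu(dx)\le0 .
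$$
It is therefore a supermartingale. This is a continuous-time form of de la Peña's inequality [5]. On any event $\mathcal G$ where $\int_0^T f^2\,d[Z]\le q$, we obtain
$$
\mathbb E\big[e^{\lambda\int_0^Tf\,dZ};\mathcal G\big]\le e^{\lambda^2q/2}\quad(\lambda\in\mathbb R),\qquad
\mathbb E\Big[\Big(\int_0^T f\,dZ\Big)^2;\mathcal G\Big]\le Cq. \tag{A.3}
$$

Let $S$ be a unit square in $\mathbb C$, and let $S'$ be the concentric disc of radius two. Suppose that on $\mathcal G$,
$$
q(z,\phi):=\int_0^T\big(\operatorname{Re}e^{i\phi-z\lceil t\rceil}\big)^2\,d[v]_t\le q\qquad(z\in S',\ \phi\in\mathbb R).
$$
The function $\exp(\lambda\operatorname{Re}(e^{i\phi}X_h))$ is subharmonic, so its supremum on $S$ is at most $\pi^{-1}$ times its integral over $S'$. Apply (A.3) and Markov's inequality for $J\ge3$ equally spaced phases $\phi$. This gives
$$
Q\Big(\sup_S|X_h|>r,\ \mathcal G\Big)\le4J\exp\Big(-\frac{r^2\cos^2(\pi/J)}{2q}\Big). \tag{A.4}
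$$
In particular, take $\mathcal G=\{[v]_T\le n\}$ and squares along $\operatorname{Re}z=1$. Borel–Cantelli gives, almost surely,
$$
|G_0(1+i\xi)|\le C(v)\log\langle\xi\rangle\qquad(\xi\in\mathbb R). \tag{A.5}
$$

For large real parts we need the sharp constant. Define
$$
D(x)=x\int_0^Te^{-2xt}\big(|\sigma^2(v_t)-\sigma_0^2|\,dt+\kappa^2\,d[L^{(\alpha)}]_t\big).
$$
The process $[L^{(\alpha)}]$ is a driftless subordinator, so $[L^{(\alpha)}]_t/t\to0$ almost surely as $t\downarrow0$ [3, Ch. III]. Since also $v_t\to v_0$, we have $D(x)\to0$ almost surely as $x\to\infty$. For $0<\epsilon\le1/2$, the event
$$
\mathcal G=\Big\{\|v\|_\infty\le n,\ \sup_{x\ge n}D(x)\le\epsilon\sigma_0^2\Big\}
$$
thus has probability tending to one as $n\to\infty$.

Let $x=\operatorname{Re}z\ge n$. The integral $\int_0^\infty e^{-2z\lceil t\rceil}dt$ equals $h/(e^{2zh}-1)$, or $1/(2z)$ if $h=0$. Its modulus is at most $1/(2x)$, and at most $2/|z|$ when $|z|h\le1/2$. Using $(\operatorname{Re}u)^2=(|u|^2+\operatorname{Re}(u^2))/2$, we find on $\mathcal G$ that
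$$
q(z,\phi)\le\frac{\sigma_0^2}{x}\quad\text{always},\qquad
q(z,\phi)\le\frac{(1+8\epsilon)\sigma_0^2}{4x}\quad\text{if }x\le\epsilon|z|\text{ and }|z|h\le\tfrac12 .
$$

Call $S=[k,k+1]+i[j,j+1]$ *regular* if the last two conditions hold throughout $S'$. Given $r>0$ and $0<b<2r^2/\sigma_0^2$, choose $\epsilon$ small and $J$ large in (A.4). For $k\ge n+2$, uniformly in $h\ge0$,
$$
Q\Big(\sup_S|X_h|>r,\ \mathcal G\Big)\le
\begin{cases}Ce^{-bk},&S\text{ regular},\\ Ce^{-ck},&S\text{ arbitrary}.\end{cases} \tag{A.6}
$$

### Proof of Proposition 3.2

**(i)** Choose $b_0=2T/\theta<b_1<b<2\tau$. Choose $\varrho_0$ so that $r=(1-\varrho_0)|v_0|$ satisfies $b<2r^2/\sigma_0^2$, and take $n$ with $Q(\mathcal G)\ge1-\delta/2$. Since $a$ increases with $\varrho$, it suffices to treat $\varrho=\varrho_0$.

If $a(\xi)>x\ge n+2$, then some $z$ satisfies $|X_h(z)|>r$, $\operatorname{Re}z>x$ and $|\operatorname{Im}z-\xi|<\operatorname{Re}z$. The part of this region with $k\le\operatorname{Re}z\le k+1$ is covered by $O(k)$ squares. They are all regular if $|\xi|\le1/(3h)$ and $k\le c|\xi|$. Summing (A.6) and enlarging $C$ gives, for all $x\ge0$,
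$$
Q(a(\xi)>x,\mathcal G)\le
\begin{cases}Ce^{-cx},&\xi\in\mathbb R,\\ C(e^{-b_1x}+e^{-c|\xi|}),&|\xi|\le1/(3h).\end{cases} \tag{A.7}
$$

Let $\Omega_h$ be the part of $\mathcal G$ on which
$$
a(j)\le C_1\log\langle j\rangle\quad(j\in\mathbb Z),\qquad
a(j)\le C_1+b_0^{-1}\log\langle j\rangle\quad(j\in\mathbb Z,\ |j|\le1/(3h)).
$$
By (A.7),
$$
Q(\mathcal G\setminus\Omega_h)\le C\sum_{j\in\mathbb Z}\Big(\langle j\rangle^{-cC_1}+\min\big\{e^{-cC_1},\ \langle j\rangle^{-b_1/b_0}+e^{-c|j|}\big\}\Big).
$$
By dominated convergence this is below $\delta/2$ for large $C_1$, uniformly in $h$.

The Lipschitz property now gives $A(\xi)\le\langle\xi\rangle^C$ for all $\xi$, and $A(\xi)\le C\langle\xi\rangle^\theta$ for $|\xi|\le1/(3h)$. Whenever $e^{2Tx}\le C\langle\xi\rangle^\theta$, we have $e^{-c|\xi|}\le Ce^{-b_0x}$. Hence (A.7), with $u=e^{2Tx}$, proves (3.3) for $u\ge1$. The case $u<1$ is trivial.

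**(ii)** Put $x=(\log N)/(2\tau)$ and $Y=X_0/v_0$. We first claim that, for fixed $\lambda,r>0$ with $\lambda r^2>1$,
$$
Q\big(|Y(z)|\le r\ \text{ whenever }\operatorname{Re}z\ge\lambda x,\ |\operatorname{Im}z|\le3N\big)\to1. \tag{A.8}
$$
Use (A.6) at level $r|v_0|$, with $2\tau/\lambda<b<2\tau r^2$. Column $k$ contains $O(N)$ relevant squares, of which $O(k)$ are irregular. The failure probability on $\mathcal G$ is at most $CNe^{-b\lambda x}+C\sum_{k\ge\lambda x-1}ke^{-ck}$, which tends to zero. Letting $n\to\infty$ proves the claim.

Next, let $\xi_j=N+jx^2$ for $0\le j\le N/x^2$, and put $V_j=\int_0^Te^{-xt}\cos(\xi_jt)\,dW_t$. Direct integration gives $\mathbb E(V_j-V_k)^2=(1+o(1))/(2x)$, uniformly in $j\ne k$. The logarithm of the number of indices is $(2\tau+o(1))x$.

We use two facts about centered Gaussian vectors [4]. Increasing all increment variances increases the expected maximum (Sudakov–Fernique), and the variance of the maximum is at most the largest coordinate variance. Comparison with independent variables of variance $(1-o(1))/(4x)$ gives, for either sign,
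$$
\max_j(\pm\sigma_0V_j)\ge\sigma_0\sqrt\tau-o_Q(1)=|v_0|-o_Q(1).
$$

The difference $\operatorname{Re}X_0(x+i\xi_j)-\sigma_0V_j$ is an integral against $v-\sigma_0W$, with quadratic variation at most $D(x)/x$. On $\{D(x)\le\epsilon'\}$, (A.3) bounds the probability that some such difference exceeds $r$ in modulus by $CN\exp(-r^2x/(2\epsilon'))$. For each $r>0$ this tends to zero if $\epsilon'$ is small. Consequently, for each $0<\epsilon<1$, with probability tending to one some $\xi\in[N,2N]$ satisfies
$$
\operatorname{Re}Y(x+i\xi)\le-1+\epsilon .
$$

Consider $\Phi(u)=1+Y(xu+i\xi)$ on $\{\operatorname{Re}u>1/2,\ |\operatorname{Im}u|<1\}$. Apply (A.8) with $(\lambda,r)=(\frac12,2)$, $(2,\frac34)$ and $(1,1+\epsilon)$. This yields
$$
|\Phi|\le3,\qquad|\Phi(2)|\ge\tfrac14,\qquad|\Phi(1)|^2\le1-2(1-\epsilon)+(1+\epsilon)^2\le5\epsilon .
$$
Fix $0<\epsilon_1<1/2$. If $\epsilon$ is small enough, every analytic function with these three properties has a zero in $|u-1|<\epsilon_1$. Otherwise Montel's theorem would give a limit of functions without zeros in that disc which vanishes at $1$ but not at $2$, contradicting Hurwitz's theorem.

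The resulting zero of $G_0$ satisfies $N/2\le|z|\le3N$ and $e^{2T\operatorname{Re}z}\ge N^{(1-\epsilon_1)\vartheta}$. Take $\epsilon_1$ small.

**(iii)** Extend $W$ beyond $T$. By (A.3) and $D(x)\to0$,
$$
\sqrt x\,\Big(G_0(x)-\sigma_0\int_0^\infty e^{-xt}\,dW_t\Big)\to0\quad\text{in probability}.
$$
The finite-dimensional laws of $(2^j\sqrt x\,G_0(4^jx))_{j\ge0}$ therefore converge to those of a centered stationary Gaussian sequence with covariance $\sigma_0^2/(2^{j-k}+2^{k-j})$. This covariance tends to zero, so the sequence is ergodic and takes both signs almost surely. Hence $G_0$ changes sign in $[x,x^{1+\eta}]$ with probability tending to one. A similar argument for random polynomials appears in [10]. ∎

### Filter errors

Put $U(t)=\int_0^t(v_u-v^h_u)\,du=\int_0^t(\min\{\lceil u\rceil,t\}-u)\,dv_u$. By (A.3),
$$
\mathbb E_Q[\|U\|^2;\,[v]_T\le n]\le Cnh^2 .
$$
Removing a further set of probability $\delta$ from $\Omega_h$, we may assume that $\|U\|\le Ch$ on it.

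Since $(v-v^h)*\gamma=\gamma(0)U+\gamma'*U$, Proposition 3.1 and (A.2) give, on $\Omega_h$,
$$
y=v^h*\gamma+d+e,\qquad\|d\|\le Ch .
$$
Here $d$ is determined by $v$ and $\gamma$. The function $e$ is constant on grid cells, with conditionally independent centered values of variance at most $C/(Mh)$. Apply Cauchy–Schwarz globally for $d$ and on each cell for $e$. Since $h^2\le1/M$, every filter determined by $v$ satisfies
$$
\mathbb E^v_\gamma\big|\mathcal S[k](t)-(k*\gamma)(t)\big|^2\le CM^{-1}\|w[k]\|^2_{L^2(0,t)},\qquad t\le T. \tag{A.9}
$$

We bound the right-hand side by Carleson's embedding theorem [6, Ch. II]. It states that if a measure $\mu$ on the right half-plane gives mass at most $C_0r$ to every square $[0,r]+i[\xi,\xi+r]$, then $\int|\mathcal Lf|^2d\mu\le CC_0\|f\|^2_{L^2(0,\infty)}$. Arc length on the curve $z_\xi$ satisfies this condition with $C_0=\sqrt2$.

Move the Laplace inversion contour for $w=w[k]$ to that curve. For $f\in L^2(0,t)$, extended by zero,
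$$
\int_0^tw(u)f(t-u)\,du=\frac1{2\pi i}\int e^{zt}\,\frac{z\,\mathcal Lk(z)}{G_h(z)}\,\mathcal Lf(z)\,dz .
$$
On $\Omega_h$ we have $|z_\xi|\le C\langle\xi\rangle$. Cauchy–Schwarz, the embedding theorem and duality give
$$
\|w[k]\|^2_{L^2(0,t)}\le C\varrho^{-2}\int_{\mathbb R}A(\xi)^{t/T}\langle\xi\rangle^2\,|\mathcal Lk(z_\xi)|^2\,d\xi . \tag{A.10}
$$

Let $k$ be $K_N$, $\check K_N$ or $k_N$, with $N\le M^{1/3}$ and $M$ large. By (3.1) and $A(\xi)\le\langle\xi\rangle^C$, the range $|\xi|>N\Lambda^3-1$ contributes $O(1)$ to this integral. In the remaining range (3.3) applies, because $N\Lambda^3\le1/(3h)$.

### Proof of Theorem 3.3: upper bounds

**Parts (a) and (c).** Fix $\theta>\vartheta$, with $\theta<1$ if $\vartheta<1$, and use $\varrho=\varrho_0$. Integrating (3.3) gives $\mathbb E_Q[A(\xi);\Omega_h]\le C\langle\xi\rangle^{(\theta-1)_+}$. By (A.10),
$$
\mathbb E_Q\big[\|w[K_N]\|^2+\|w[\check K_N]\|^2;\ \Omega_h\big]\le CN^{2+\max\{1,\theta\}}. \tag{A.11}
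$$

Replacing $\mathcal S[k]$ by $k*\gamma$ in $\overline\gamma_N$ gives $\gamma_N^\circ(t)=\int K(u)\gamma(t\pm u/N)\,du$, with the plus sign for $t\le T/2$. Extend $\gamma$ to $H^s(\mathbb R)$. Plancherel's identity and (3.1) give $\|\gamma^\circ_N-\gamma\|\le b_N:=CN^{-s}$.

Combine (A.9), (A.11) and Markov's inequality. For each $N$, outside a set of histories of $Q$-probability at most $3\delta$,
$$
\sup_{\gamma\in\Sigma}\mathbb E^v_\gamma\|\overline\gamma_N-\gamma\|^2\le C\Big(N^{-2s}+\frac{N^{2+\max\{1,\theta\}}}{M}\Big),\qquad
\mathfrak s_N^2\le\frac{C\Lambda^2N^{2+\max\{1,\theta\}}}{M}.
$$
Taking $N=N_*$ proves the upper bounds in (c).

There are $O(\Lambda)$ candidate values of $N$. By (A.9), with conditional probability at least $1-C/\Lambda$, all of them satisfy $\|\overline\gamma_N-\gamma_N^\circ\|\le\mathfrak s_N$. On this event $\mathcal C_N\le2(b_N+\mathfrak s_N)$. The definition of $\mathcal C_N$ also gives
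$$
\|\overline\gamma_{\widehat N}-\overline\gamma_N\|\le\mathcal C_{\widehat N}+\mathcal C_N\le2\mathcal C_N .
$$
Hence $\|\overline\gamma_{\widehat N}-\gamma\|\le5(b_N+\mathfrak s_N)$ for every $N$. Take $N\asymp M^{1/(2s+2+\max\{1,\theta\})}$ with $\theta$ close to $\vartheta$, and let $\delta\to0$ slowly. This proves the upper bound in (a).

**Part (b).** Fix $\theta>\max\{1,\vartheta\}$. Let $\gamma_1=\zeta_{1/\Lambda}\gamma$ and $\gamma_0=\gamma-\gamma_1$. Then
$$
\widehat\gamma-\gamma=(\mathcal S[k_*]-k_**\gamma)+(k_**\gamma_1-\gamma_1)+\big[(g-\gamma_0)-k_**(g-\gamma_0)\big]. \tag{A.12}
$$
We bound the mean square of each term on $\Omega_h$, averaging over both the history and the increments. Write
$$
e_N=M^{-1}N^3\min\{\ell_N,N^\theta\}^{1-1/\theta}.
$$

*First term.* Let $|\xi|\le N\Lambda^3-1$, and let $j$ be an integer nearest to $\xi$. Then $A(\xi)\le e^TA(j)$ and
$$
\operatorname{Re}\frac1{z_\xi+1-ij}\ge\frac1{a(j)+2}\ge\frac1{3a(j)}.
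$$
If $j\in B_N$, it follows that $|H_N(z_\xi)|^2\le1/A(j)$. If $j\notin B_N$, then $A(j)\le\ell_N$. In both cases,
$$
A(\xi)\,|H_N(z_\xi)|^2\le e^T\min\{A(j),\ell_N\}.
$$
By (3.3), the expectation of the right-hand side on $\Omega_h$ is at most $C\min\{\ell_N,\langle j\rangle^\theta\}^{1-1/\theta}$. By (A.9) and (A.10), band $N$ contributes at most $\Lambda^Ce_N$.

*Second term.* The function $\gamma_1$ has an extension that vanishes on $(-\infty,0]$ and has $H^s(\mathbb R)$ norm at most $C\Lambda^p$. We have
$$
k_**\gamma_1-\gamma_1=(K_{N_*}*\gamma_1-\gamma_1)+\sum_N(k_N-\Psi_N)*\gamma_1 .
$$
The first summand has norm at most $C\Lambda^pN_*^{-s}$.

For $\operatorname{Re}u\ge0$ we have $|1-e^{-u}|^2\le2|u|$. Also $a(j)\le C\Lambda$ for $j\in B_N$ on $\Omega_h$. Thus, uniformly in real $\xi$,
$$
\mathbb E_Q[|1-H_N(i\xi)|^2;\Omega_h]
\le C\Lambda^2\sum_{|j|\le N\Lambda^3}\frac{Q(A(j)>\ell_N,\Omega_h)}{1+|\xi-j|}
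\le C\Lambda^3\,\ell_N^{-1/\theta}\,\mathbf 1\{\ell_N\le C(N\Lambda^3)^\theta\}.
$$
By (3.1), $|\mathcal L\Psi_N(i\xi)|\le C(\langle\xi\rangle/N)^s$. Since $\gamma_1$ does not depend on $v$, Plancherel's identity and Fubini's theorem give
$$
\mathbb E_Q[\|(k_N-\Psi_N)*\gamma_1\|^2;\Omega_h]\le\Lambda^CN^{-2s}\ell_N^{-1/\theta}\,\mathbf 1\{\ell_N\le C(N\Lambda^3)^\theta\}\le\Lambda^{C'}e_N .
$$
The last step uses $N^{-2s}=M^{-1}N^3\ell_N$.

*Third term.* Convolution with $k_*$ has operator norm at most $C\Lambda$, and
$$
\|g-\gamma_0\|\le\|\overline\gamma_{N_*}-\gamma\|_{L^2(0,2/\Lambda)} .
$$
Only times $t\le3/\Lambda$ occur here in (A.9) and (A.10). For these, $A(\xi)^{t/T}\le C$ when $|\xi|\le M$. The mean square is therefore at most $\Lambda^C(N_*^{-2s}+N_*^3/M)$.

*Conclusion.* On $1\le N\le M^{1/(2s+3)}$, the quantity $e_N$ equals $N^{2+\theta}/M$ until $N^{2s+3+\theta}=M$, and is another power function afterwards. Its maximum is attained at this breakpoint or at the right endpoint. Summing the $O(\Lambda)$ bands gives
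$$
\sup_{\gamma\in\Sigma}\mathbb E_Q\big[\mathbb E^v_\gamma\|\widehat\gamma-\gamma\|^2;\Omega_h\big]\le\Lambda^C\Big(M^{-\frac{2s}{2s+3}}+M^{-\frac{2s+1}{2s+3+\theta}}\Big).
$$
Take $\theta$ close to $\max\{1,\vartheta\}$, and note that the first power dominates when $\theta<1+3/(2s)$. Markov's inequality and (A.1) finish the proof, since $\delta$ is arbitrary. ∎

### Proof of Theorem 3.3: lower bounds

**Information bound.** Let $\gamma,f\in H^1$, with $f=0$ on $[0,h]$. Replacing $\gamma$ by $\gamma+f$ changes the drift of a continuation at time $t\in[t_l,t_{l+1}]$ by $-(v*f)(t)$, because only the path before $t-h\le t_l$ enters. Girsanov's theorem, independence and data processing give
$$
\operatorname{KL}(P^v_{\gamma+f}\,\|\,P^v_\gamma)\le\frac{M}{2\underline\sigma^2}\,\|v*f\|^2. \tag{A.13}
$$

**The exponent $s/(2s+3)$.** This step is the standard hypercube argument; see [12, 13]. Let $N=M^{1/(2s+3)}$. Choose $\psi\in C_c^\infty(0,1)$ with $\int(\psi')^2=1$, and put $\phi(t)=\sqrt N\psi'(Nt)$. Take $d\asymp N$ translates $\phi_k$ with disjoint supports in $(T/2,T)$, and set
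$$
\gamma_\varepsilon=c_0N^{-s-1/2}\sum_{k=1}^d\varepsilon_k\phi_k,\qquad\varepsilon\in\{-1,1\}^d .
$$
Interpolation between integer Sobolev norms shows that these kernels lie in $\Sigma$ for small $c_0$.

Plancherel's identity on $\operatorname{Re}z=1$ and (A.3) give
$$
\mathbb E_Q[\|v*\phi\|^2;[v]_T\le n]\le C_n\int\Big|\frac{\mathcal L\phi(1+i\xi)}{1+i\xi}\Big|^2d\xi\le C_nN^{-2}.
$$
With probability at least $1-\delta$, therefore, $\|v*\phi_k\|\le\|v*\phi\|\le C_\delta/N$ for all $k$. For such $v$, (A.13) bounds the average of $\operatorname{KL}(P^v_{\gamma_\varepsilon}\|P_0^v)$ over $\varepsilon$ by $C_\delta c_0^2d$.

Put $r^2=c_0^2N^{-2s-1}d/4$. The sign vectors of two kernels in a common ball of radius $r$ differ in at most $d/4$ places. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-d/8}$ of the kernels.

Apply Fano's inequality $P(S)\log(1/P'(S))\le\operatorname{KL}(P\|P')+\log2$. Here $\varepsilon$ is uniform under both measures, and the data have law $P^v_{\gamma_\varepsilon}$ under $P$ and law $P^v_0$ under $P'$. We obtain
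$$
2^{-d}\sum_\varepsilon P^v_{\gamma_\varepsilon}(\|\widetilde\gamma-\gamma_\varepsilon\|\le r)\le8\,(C_\delta c_0^2+d^{-1}\log2).
$$
Since $r\asymp c_0M^{-s/(2s+3)}$ and $c_0$ may be arbitrarily small, this and (A.1) prove the lower bounds in (c). They also prove those in (a) and (b) whenever the exponent equals $s/(2s+3)$.

**A perturbation associated with a zero.** Fix $s'\ge s$ and $0<\omega\le T/8$. Let $G_0(z)=0$ with $x=\operatorname{Re}z\ge2$, and write $E_z(t)=e^{zt}$. Since $\mathcal Lv(z)=0$,
$$
(v*E_z)(t)=-\int_0^\infty e^{-zu}v_{t+u}\,du .
$$
Extend the right-hand side to $t<0$ by setting $v=0$ on the negative axis. After multiplication by $e^{-t}$, its Fourier transform is
$$
-\frac{G_0(z_1)}{z_1(z-z_1)}=-\frac{G_0(z_1)}{z}\Big(\frac1{z_1}+\frac1{z-z_1}\Big),\qquad z_1=1+i\xi .
$$
By (A.5) and Plancherel's identity, $\|v*E_z\|\le C(v)\,|z|^{-1}\log|z|$. Moreover,
$$
\zeta_\omega E_z=(\zeta'_\omega E_z)*E_z,\qquad\|\zeta'_\omega E_z\|_{L^1}\le e^{2\omega x}.
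$$

Let $\varphi$ be the real or imaginary part of $c_0|z|^{-s'}\sqrt x\,e^{z(t-T)}$, whichever gives $f=\zeta_\omega\varphi$ the larger norm. Interpolation gives $\|e^{z(\cdot-T)}\|_{H^{s'}}\le C|z|^{s'}/\sqrt x$. For a small fixed $c_0$ we thus have $\|\varphi\|_{H^{s'}}\le1$, $f\in\Sigma$, and
$$
\|f\|\ge c|z|^{-s'},\qquad\|v*f\|\le C(v)\,|z|^{-s'-1}(\log|z|)\,\sqrt x\,e^{-(T-2\omega)x}. \tag{A.14}
$$
For large $M$, the function $f$ vanishes on $[0,h]$.

If $v_0\ne0$, fix $0<\theta<\vartheta$ and put $N=M^{1/(2s'+2+\theta)}$. Apply Proposition 3.2(ii) with an exponent between $\theta$ and $\vartheta$, and take $\omega$ small. If $v_0=0$, apply Proposition 3.2(iii) to the interval $[\Lambda/T,(\Lambda/T)^{1+\eta'}]$ with $\eta'>0$ small. In either case, with $Q$-probability tending to one,
$$
M\|v*f\|^2\le1,\qquad
\|f\|\ge\begin{cases}c\,M^{-s'/(2s'+2+\theta)},&v_0\ne0,\\ c\,\Lambda^{-s'(1+\eta')},&v_0=0.\end{cases} \tag{A.15}
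$$

Fix such a history and any estimator. Let $J$ be the integer part of $\log\Lambda$, put $u_j=j/J^2$ for $1\le j\le J$, and define
$$
\pi(\gamma)=P^v_\gamma\big(\|\widetilde\gamma-\gamma\|<\|f\|/(2J^2)\big).
$$
The open balls of radius $\|f\|/(2J^2)$ around the kernels $\gamma+u_jf$ are disjoint. By (A.13) and Pinsker's inequality, each $P^v_{\gamma+u_jf}$ is within total variation distance $C/J$ of $P^v_\gamma$. Consequently,
$$
\frac1J\sum_{j=1}^J\pi(\gamma+u_jf)\le\frac CJ\qquad\text{for every }\gamma\in H^1. \tag{A.16}
$$

**Conditional bounds.** Take $s'=s$ and $\gamma=0$ in (A.16). All the kernels $u_jf$ lie in $\Sigma$, so $\inf_\Sigma\pi\le C/J\to0$. Taking $\theta$ close to $\vartheta$, or $\eta'$ small, in (A.15) completes (a) and the conditional part of (d).

**Joint bounds.** The perturbation $f$ depends on $v$, whereas the prior must not. Take $s'>s+1/2$. Let $\Xi$ be the series with independent standard normal coefficients in an orthonormal basis of $H^{s'}$. The embedding $H^{s'}\subset H^s$ is Hilbert–Schmidt, so $\Xi\in H^s$ almost surely.

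Let $\Pi$ be the law of $\zeta_\omega\Xi$. It depends on neither $v$ nor $M$. Also $\Pi(\Sigma)>0$, because a centered Gaussian measure on a separable Hilbert space charges every ball around zero.

By the Cameron–Martin formula, the laws of $\Xi$ and $\Xi+u\varphi$ are within total variation distance $|u|\,\|\varphi\|_{H^{s'}}$. Shifting $\Pi$ by $u_jf$ therefore changes it by at most $1/J$. Integrating (A.16) against $\Pi$ gives
$$
\int\pi(\gamma)\,\Pi(d\gamma\mid\Sigma)\le\frac{C}{J\,\Pi(\Sigma)}\to0,
$$
uniformly over estimators and over histories satisfying (A.15). Integrate over $v$ with respect to $Q$, and apply (A.1) with the prior $\Pi(\cdot\mid\Sigma)$. Taking $s'$ close to $s+1/2$, and $\theta$ close to $\vartheta$ or $\eta'$ small, completes (b) and (d). ∎

## References

[1] F. Abramovich, M. Pensky and Y. Rozenholc, Laplace deconvolution with noisy observations, *Electron. J. Stat.* 7 (2013); arXiv:1107.2766.

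[2] D. Belomestny and A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, *Ann. Statist.* 49 (2021); arXiv:1907.11024.

[3] J. Bertoin, *Lévy Processes*, Cambridge University Press, 1996.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] V. H. de la Peña, A general class of exponential inequalities for martingales and ratios, *Ann. Probab.* 27 (1999), 537–564.

[6] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[7] A. Goldenshluger and O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Ann. Statist.* 39 (2011), 1608–1632.

[8] I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, *Ann. Statist.* 32 (2004), 1781–1804.

[9] Q. Lang and J. Lu, Learning memory kernels in generalized Langevin equations, arXiv:2402.11705.

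[10] M. Michelen, Real roots near the unit circle of random polynomials, arXiv:2010.10989.

[11] M. Reiß, Adaptive estimation for affine stochastic delay differential equations, *Bernoulli* 11 (2005), 67–102.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] T. Willer, Deconvolution in white noise with a random blurring function, arXiv:math/0505142.

[14] Y. Yang, T. Gao and X. Chen, History-conditioned inference of memory and stochastic forcing in generalized Langevin equations under Lévy noise, arXiv:2610.06879 (2026).
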